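# Can Batch Size Replace Fan-Out Size? Exact Limits of Mini-Batch GNN Training

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mini-batch training of graph neural networks (GNNs) samples $b$ of the $n$ training nodes and $\beta$ neighbors of each. The batch size $b$ is usually understood to control variance, while the fan-out size $\beta$ controls a bias that averaging cannot remove. This paper studies two questions: *1) Can a larger batch size substitute for a larger fan-out size? 2) How many iterations does the substitution cost?*

We answer both for one-layer GNNs with mean aggregation, over all algorithms that do not use global node identifiers. Our findings are: 1) with unlimited iterations, only the product $b\beta$ matters. Under the mean square error (MSE), the optimal error in recovering the full-graph loss is $\Theta\big((\frac1{b\beta}-\frac1n)_+\big)$, and full-graph training can be matched on every graph if and only if $b\beta\ge n$. 2) Multiplying the effective fan-out size by $j\le b$ takes on the order of $n^{2j-2}/b^j$ iterations. Between these thresholds we determine the exact limiting error for every continuous loss. 3) With random reshuffling over $E$ epochs, $1\ll E\ll n$, the effective fan-out size is exactly $2\beta$.

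## 1 INTRODUCTION

Liu et al. [14] compare full-graph and mini-batch GNN training by treating the former as the setting in which batch size and fan-out size are both maximal. They ask which of the two hyperparameters is more useful to increase under stochastic gradient descent (SGD). Their comparison suggests a more basic question: whether one of the two can be converted into the other by any training algorithm.

Existing theory points to a negative answer. Under mean aggregation, the expected mini-batch loss does not depend on $b$. Moreover, $\beta$ observations of each of arbitrarily many independently drawn individuals reveal only $\beta$ moments of their population [17]. However, the nodes of a mini-batch are distinct, and therefore not independent. We show that this weak dependence carries information that would otherwise require a larger fan-out size.

**Research questions.** *1) How closely can full-graph training be reproduced at given $b$ and $\beta$? 2) How does the answer depend on the number of iterations $T$?* Our contributions are as follows.

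▹ We determine the optimal error with unlimited iterations, up to absolute constants, for all $n$, $b$ and $\beta$ (Theorem 1).

▹ We show that the optimal error is a staircase in $T$, and we find the position and exact height of each step (Theorem 2). The result also covers random reshuffling (Corollary 3).

▹ We prove two tools of separate interest: a Hellinger bound for batches from populations that agree to any fixed order, and a sharp finite-size bound for moment matching (Lemmas 2 and 3).

## 2 BACKGROUND AND MOTIVATION

### 2.1 Bias of Neighbor Sampling

Neighbor sampling [7] places a sample mean inside a non-linear loss. The convergence bound of Cong et al. [3] accordingly has a residual term that does not decay with $T$. Historical embeddings address this bias by storing information under each node's identifier [2, 3]. In conditional stochastic optimization, $\beta$ inner samples give bias $O(\beta^{-1/2})$ for Lipschitz losses and $O(\beta^{-1})$ for smooth losses [11], and extrapolation improves the smooth case [9]. These works do not use the batch size to reduce bias.

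The closest statistical result is due to Tian et al. [17]. From $\beta$ flips of each of many independently drawn coins, they learn the distribution of biases to Wasserstein error $O(1/\beta)$, and they prove that no number of coins does better than $1/(4\beta)$. This corresponds to the first step of our staircase. The later steps show that the $1/\beta$ barrier does not apply to mini-batches.

### 2.2 Motivations and Challenges

*2.2.1 Motivation: a batch has no repeated nodes.* Let $Z_i$ be a statistic of the sampled neighbors of node $i$, with mean $\theta_i$. Let $I$ be a uniform training node, and let $S$ be the sum of the $Z_i$ over a batch. Then

$$\operatorname{Var}S=b\operatorname{Var}Z_I-\frac{b(b-1)}{n-1}\operatorname{Var}\theta_I .$$

Fluctuations between batches therefore reveal $\frac1n\sum_i\theta_i^2$. Estimating this quantity node by node would take two independent neighbor samples of the same node.

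*2.2.2 Challenges.* For *unlimited iterations*, the starting point is classical: the law of a sum of independent Bernoulli variables determines their parameters through symmetric polynomials [4]. The difficulty is to quantify what remains unknown. The duality between moment matching and polynomial approximation [1, 13] gives error $\Theta(1/k)$ for arbitrary distributions with $k$ equal moments [12]. Our distributions have exactly $n$ atoms of equal weight, as in Chebyshev-type quadrature [15], and we need the answer even when $n$ is just above $k$.

For *limited iterations*, matching moments is known to make Poisson binomial laws close in total variation [4, 16]. Locating the steps requires a sharp bound on a squared distance that is subadditive over iterations. Han and Niles-Weed [8] prove an $O(b^2/n^2)$ bound in $\chi^2$ between a noisy sample without replacement and its independent counterpart. This is the scale of our second threshold. We combine a centered expansion of the kind they use with Lindeberg's replacement method to obtain every threshold.

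## 3 PRELIMINARIES

### 3.1 Notation

A finite undirected graph $G$ has $n$ training nodes and any number of other nodes. Training node $i$ has a label $y_i\in\{0,1\}$ and degree $d_i\ge1$. The mean feature of its neighbors is $\boldsymbol\mu_i\in\mathbb R^r$. The full-graph loss is

$$L_G(\mathbf w)=\frac1n\sum_{i=1}^n\ell(\mathbf w\cdot\boldsymbol\mu_i,y_i),$$

where $\ell$ is continuous. MSE means $\ell(z,y)=\frac12(\sigma(z)-y)^2$ with $\sigma(z)=\sqrt2\max(z,0)$, the loss of one output coordinate in [14]. It satisfies

$$\ell(z,1)+\ell(-z,1)=1-\sqrt2|z|+z^2. \tag{1}$$

Cross entropy (CE) means $\ell(z,y)=\log(1+e^z)-yz$.

Let $A_k(f)$ be the least uniform error in approximating $f$ on $[-1,1]$ by a polynomial of degree at most $k$. Two lists of points are *$k$-matched* if every polynomial of degree at most $k$ has the same sum over both. We write $a_+=\max(a,0)$, and $(a)_m$ for the falling factorial. Positive constants $c,C$ may change between lines.

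### 3.2 Assumptions

**Assumption 3.1.** The dimension $r\ge2$ is fixed. All features and all parameters $\mathbf w$ lie in the Euclidean unit ball.

**Assumption 3.2.** Each iteration independently draws a uniform set of $b\le n$ training nodes. For each of them, it independently draws $\min(\beta,d_i)$ distinct uniform neighbors.

**Assumption 3.3.** The algorithm knows $n$ and sees each sampled block up to isomorphism. A block contains the sampled edges, the features and degrees of their endpoints, and the labels of the batch nodes. Memory and computation are unrestricted.

Assumption 3.3 allows any optimizer, surrogate loss or batch-dependent normalization. It excludes tables indexed by global node identifiers.

**Definition 1. (Evaluation error and training gap).** With infima over randomized algorithms that see $T$ blocks, and suprema over graphs with $n$ training nodes, set

$$\mathrm{Err}_T=\inf_{\hat L}\sup_G\mathbb E\sup_{\mathbf w}|\hat L(\mathbf w)-L_G(\mathbf w)|,\qquad \mathrm{Gap}_T=\inf_{\hat{\mathbf w}}\sup_G\mathbb E\big[L_G(\hat{\mathbf w})-\min L_G\big].$$

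Both are non-increasing in $T$, with limits $\mathrm{Err}_\infty$ and $\mathrm{Gap}_\infty$. Minimizing $\hat L$ shows that $\mathrm{Gap}_T\le2\,\mathrm{Err}_T$.

## 4 THEORETICAL ANALYSIS

We first allow unlimited iterations (Sec 4.1) and then count them (Sec 4.2). All proofs are in Appendix A.

### 4.1 Unlimited Iterations

Mini-batches determine the moments of the aggregated features up to order $b\beta$. On suitable regular graphs they determine nothing else.

**Theorem 1. (Exchange of batch size and fan-out size).** *Under MSE, there are absolute constants $c,C>0$ such that the following hold for all $n$, $b\le n$ and $\beta$.*

*(a)* $\displaystyle c\Big(\frac1{b\beta}-\frac1n\Big)_+\le\mathrm{Err}_\infty\le C\Big(\frac1{b\beta}-\frac1n\Big)_+.$

*(b) $\mathrm{Gap}_\infty=0$ if and only if $b\beta\ge n$. If $b\beta\le n/32$, then $c/(b\beta)\le\mathrm{Gap}_\infty\le C/(b\beta)$.*

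**Takeaway 4.1.** Given enough iterations, doubling $b$ is worth as much as doubling $\beta$. The condition for matching full-graph training does not involve the node degrees.

### 4.2 Limited Iterations

Define the thresholds

$$T_j=\frac{n^{2j-2}}{b^j},\qquad\text{so that}\qquad T_1=\frac1b,\quad T_2=\frac{n^2}{b^2},\quad T_3=\frac{n^4}{b^3}.$$

**Theorem 2. (Staircase).** *Fix $\beta$, $j\ge1$ and a continuous loss $\ell$. Let $n\to\infty$, with $b=b(n)\ge j$ and $T=T(n)$. Suppose that $T/T_j\to\infty$, and that either $T/T_{j+1}\to0$ or $b=j$. Then*

$$\mathrm{Err}_T\longrightarrow\max_{y\in\{0,1\}}A_{j\beta}\big(\ell(\cdot,y)\big).$$

*Under MSE, with absolute constants $c,C>0$, we also have*

$$\frac c{j\beta}\le\liminf\mathrm{Gap}_T\le\limsup\mathrm{Gap}_T\le\frac C{j\beta}.$$

**Takeaway 4.2.** Away from the thresholds, the *effective fan-out size* $j\beta$ equals

$$\beta\cdot\min\Big\{b,\ 1+\Big\lfloor\frac{\log(bT)}{\log(n^2/b)}\Big\rfloor\Big\}.$$

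In random reshuffling, each epoch splits a fresh random ordering of the training nodes into batches and draws fresh neighbors.

**Corollary 3. (Random reshuffling).** *Fix $\beta$, $\ell$ and $j\ge2$. For $E$ epochs of random reshuffling, at any batch size dividing $n$, the conclusions of Theorem 2 hold whenever $E/n^{j-2}\to\infty$ and $E/n^{j-1}\to0$.*

**Takeaway 4.3.** For $1\ll E\ll n$, reshuffling exactly doubles the effective fan-out size. Independent batches need on the order of $n/b$ passes over the data to reach the same step.

### 4.3 Discussion

**Discussion 4.1: MSE vs. CE.** Under MSE, $\ell(z,y)$ is a quadratic polynomial plus $\frac12z|z|-y|z|/\sqrt2$. By fact (F2) below, the limit in Theorem 2 is asymptotic to $0.198\ldots/(j\beta)$ as $j\beta\to\infty$. For comparison, on large neighborhoods with balanced features $\pm\mathbf e_1$ and label $1$, the ordinary mini-batch loss has bias of order $\beta^{-1/2}$ at every batch size, by (1). The CE loss is analytic for $|\operatorname{Im}z|<\pi$, so its limit is $O(6^{-j\beta})$ by Bernstein's theorem for analytic functions [5].

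**Discussion 4.2: size of the thresholds.** For $n=2\times10^5$ and $b=10^4$, roughly an ogbn-products setting in [14], we have $T_2=400$ and $T_3=1.6\times10^9$. These figures omit constants depending on $j$, $\beta$ and $r$, which may be large. The results describe statistical limits, and we make no experimental claim.

## 5 FUTURE WORK

**Multi-layer GNNs.** The proof of Lemma 1 applies to any bounded statistic of independently sampled neighborhoods. The optimal error for deep networks remains open.

**Training near the threshold.** For $n/32<b\beta<n$, we determine the order of the evaluation error. For the training gap, we show only that it is positive and at most twice that error.

**Bounded degrees.** The hard graphs for Theorem 2 have degree independent of $n$ and $T$. Those for Theorem 1 have unbounded degree, and a degree-dependent version would be useful.

## 6 CONCLUSION

Because a mini-batch contains distinct nodes, batch size can replace fan-out size. The exchange is governed by the product $b\beta$, and the $j$-th multiple of the fan-out size costs on the order of $n^{2j-2}/b^j$ iterations. Under reshuffling, the first doubling needs no dependence of the number of epochs on $n$, while each later step costs another factor of $n$.

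## A PROOFS FROM SECTION 4

### A.1 Standard Facts and Hard Graphs

We use the following facts. See [5] for (F1)–(F3), and [6] for the value of Bernstein's constant in (F2).

**(F1)** If $f$ is continuous and $A_k(f)>0$, there is a signed measure $\nu$ of total variation $1$ on $k+2$ points $t_i\in[-1,1]$ that annihilates polynomials of degree at most $k$ and has $\int f\,d\nu=A_k(f)$. On any $k+2$ points, the annihilating weights are proportional to $1/\prod_{l\ne i}(t_i-t_l)$.

**(F2)** $kA_k(|z|)\to0.28016\ldots$, so $A_k(|z|)\ge c_0/k$ for all $k\ge1$ and some $c_0>0$. Also $A_k(z|z|)=O(k^{-2})$.

**(F3)** A function $g$ of total variation $V(g)$ on $[-1,1]$ is within $CV(g)/k$, in $L^1$, of a polynomial of degree at most $k-1$.

**(F4)** By inclusion–exclusion, the sum of $\varphi_1(i_1)\cdots\varphi_m(i_m)$ over distinct indices is a fixed polynomial in the sums $\sum_i\prod_{t\in B}\varphi_t(i)$, for $B\subseteq\{1,\dots,m\}$.

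**(F5)** Suppose that the observation laws on two graphs have total variation distance $t$, and that every output has errors summing to at least $\Delta$ on the two graphs. Then the minimax error is at least $\Delta(1-t)/2$.

*Clique graphs.* We use two families of feature distributions $q_{\boldsymbol\mu}$. Both are affine in $\boldsymbol\mu$ and have mean $\boldsymbol\mu$.

- Type I: $q_{\boldsymbol\mu}(\pm\mathbf e_1)=(1\pm t)/2$, for $\boldsymbol\mu=t\mathbf e_1$ with $|t|\le1$.
- Type II: $q_{\boldsymbol\mu}(\pm\mathbf e_s)=1/4\pm\mu_s/2$ for $s=1,2$, where $\boldsymbol\mu\in[-1/4,1/4]^2$.

Given $\boldsymbol\mu_1,\dots,\boldsymbol\mu_n$, take $n$ disjoint cliques on $d+1>\beta$ nodes. Clique $i$ has one training node with feature $0$, and $d$ other nodes with feature counts $dq_{\boldsymbol\mu_i}$. Assume for now that these counts are integers. All training labels are equal.

A block is then a function of the multiset of its $b$ sampled feature tuples. The tuple at node $i$ has a law $P_{\boldsymbol\mu_i}$. Each of its probabilities is a product of falling factorials of the counts, divided by $(d)_\beta$. It is therefore a polynomial of degree at most $\beta$ in $\boldsymbol\mu_i$, and it is positive if all counts are at least $\beta$. By (F4),

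$$b\beta\text{-matched lists of means give identical block laws.}\tag{2}$$

For arbitrary real means, round the counts and let $d\to\infty$. The losses converge uniformly. The tuple laws converge to $q_{\boldsymbol\mu_i}^{\otimes\beta}$, for which (2) also holds. Thus, for each fixed $T$, $b\beta$-matched lists give observation laws whose total variation distance tends to $0$.

### A.2 Lemmas

Define the class moments $M_{y,\alpha}=\frac1n\sum_i\mathbf 1\{y_i=y\}\boldsymbol\mu_i^\alpha$, where $\alpha$ is a multi-index.

**Lemma 1.** *Let $j\le b$ and $T\ge j+1$, or let $j=1$ and $T\ge1$. Every $M_{y,\alpha}$ with $|\alpha|\le j\beta$ has an unbiased estimator of variance at most $C_jT_j/T$.*

*Proof.* For each batch node $i$, draw $\beta$ independent uniform numbers from $\{1,\dots,d_i\}$. Assign the distinct numbers at random to distinct sampled neighbors. This produces a *view* $V_i$, consisting of $y_i$ and the features of $\beta$ independent uniform neighbors.

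Split $\boldsymbol\mu_i^\alpha$ into $j$ monomials of degree at most $\beta$. Then $\mathbf 1\{y_i=y\}\boldsymbol\mu_i^\alpha=\prod_{s=1}^j\mathbb Ef_s(V_i)$ for fixed functions with $|f_s|\le1$. By polarization, it suffices to estimate $\frac1n\sum_i\theta_i^j$, where $\theta_i=\mathbb Ef(V_i)$ and $|f|\le1$.

Let $S_s$ be the sum of $f(V_i)$ over batch $s$, and let $\bar\theta=\frac1n\sum_i\theta_i$. Apply Hoeffding's lemma given the batch, and then his comparison of sampling without and with replacement [10]. This gives $\mathbb Ee^{\lambda(S_s-b\bar\theta)}\le e^{b\lambda^2}$, and hence

$$\|S_s-b\bar\theta\|_{L^q}\le C_q\sqrt b.\tag{3}$$

This settles $j=1$.

For $j\ge2$, use batches $0,\dots,j$. Put $\gamma=S_0/b$ and $a_i=\theta_i-\gamma$. Let $z^{(s)}$ list the values $f(V_i)-\gamma$ in batch $s$. Write $e_m$ and $p_m$ for elementary symmetric polynomials and power sums. Given $\gamma$, the variables

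$$\hat e_m^{(s)}=\frac{\binom nm}{\binom bm}\,e_m(z^{(s)}),\qquad 1\le m,s\le j,$$

are independent across $s$ and have mean $e_m(a)$.

By Newton's identities, $p_m(a)$ is a fixed linear combination of products $e_{m_1}(a)\cdots e_{m_l}(a)$ with $m_1+\dots+m_l=m$. Replacing the $s$-th factor by $\hat e_{m_s}^{(s)}$ gives a conditionally unbiased estimator $\hat p_m$. Therefore

$$Z=\gamma^j+\frac1n\sum_{m=1}^j\binom jm\gamma^{j-m}\hat p_m$$

is unbiased for $\frac1n\sum_i\theta_i^j$.

We have $p_1(z^{(s)})=S_s-S_0$ and $|p_l(z^{(s)})|\le(2\sqrt b)^l$ for $l\ge2$. Newton's identities thus give $|e_m(z^{(s)})|\le C_j(|S_s-S_0|+\sqrt b)^m$. Also $\binom nm/\binom bm\le(mn/b)^m$. By (3) and Hölder's inequality, $\|\hat p_m\|_{L^2}\le C_j(n/\sqrt b)^m$. Since $T_j\ge1$, it follows that $\mathbb EZ^2\le C_jT_j$. Average $\lfloor T/(j+1)\rfloor$ independent copies of $Z$. ∎

Write $H^2(P,P')=\sum_v(\sqrt{P(v)}-\sqrt{P'(v)})^2$.

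**Lemma 2.** *Let $U$ be uniform on a finite set $\mathcal V$. Let $P_0,P_1,\dots,P_s,P'_1,\dots,P'_s$ be distributions bounded below by $\tau U$, with $0<\tau<1$. Suppose that the lists $(P_i)_{i=1}^s$ and $(P'_i)_{i=1}^s$ are $j$-matched in $\mathbb R^{\mathcal V}$.*

*Form two populations of size $n$ from $\lfloor n/s\rfloor$ copies of the respective lists, padded with $P_0$. Let $\mathbf P_b,\mathbf P'_b$ be the laws of the multiset obtained by drawing once from each of $b$ distinct uniform members. Then*

$$H^2(\mathbf P_b,\mathbf P'_b)\le C/T_{j+1}\qquad\text{for all }b\le n,$$

*where $C$ depends only on $|\mathcal V|$, $\tau$, $s$ and $j$.*

*Proof.* First, include each member independently with probability $p=b/n$. The sample size has the same binomial law in both populations. It is at least $b$ with probability at least $1/2$, since an integer binomial mean is a median. By subsampling, $H^2(\mathbf P_m,\mathbf P'_m)$ is non-decreasing in $m$. At the cost of a factor $2$, it therefore suffices to bound $H^2$ in this new experiment.

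A member with law $P_i$ now outputs a draw from $Q_i=(1-p)\delta_*+pP_i$, where $*$ denotes absence. Set $R=(1-p)\delta_*+pU$ and $g_i=Q_i/R-1$. Then

$$1+g_i\ge\tau,\qquad\mathbb E_Rg_i=0,\qquad\mathbb E_Rg_i^2\le p|\mathcal V|.$$

Replace the copies of the first list by the second, one copy at a time. Two consecutive populations share $n-s$ members. Each shared member draws from a mixture that gives weight $\tau$ to $R$. Reveal which shared members use $R$, and reveal the outputs of the other shared members. This information has the same law in both populations, and revealing it can only increase $H^2$.

What remains is a randomly ordered list of $M\sim\mathrm{Bin}(n-s,\tau)$ draws from $R$ and $s$ draws from the exchanged group. Its density with respect to $R^{\otimes(M+s)}$ is

$$\rho(v)=\mathbb E_\pi\prod_{i=1}^s\big(1+g_i(v_{\pi(i)})\big)=\sum_{B:\,|B|\le s}\frac{K_{|B|}(v_B)}{(M+s)_{|B|}}.$$

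Here $\pi$ is a uniform injection into the $M+s$ positions, $B$ ranges over sets of positions, and $K_m$ is the sum of $g_{i_1}\otimes\dots\otimes g_{i_m}$ over distinct indices. Define $\rho'$ and $K'_m$ in the same way.

Terms with different $B$ are orthogonal. Since $g_i$ is affine in $P_i$, (F4) gives $K_m=K'_m$ for $m\le j$. For larger $m$, we have $\|K_m-K'_m\|_2^2\le Cp^m$. As $\rho,\rho'\ge\tau^s$, the conditional squared Hellinger distance is at most

$$\tau^{-s}\|\rho-\rho'\|_2^2\le C\sum_{m=j+1}^s\binom{M+s}m\frac{p^m}{(M+s)_m^2}\le C\Big(\frac p{M+1}\Big)^{j+1}.$$

A Chernoff bound gives $\mathbb E(M+1)^{-j-1}\le Cn^{-j-1}$. Each replacement thus costs at most $C(p/n)^{(j+1)/2}$ in $H$. The triangle inequality over at most $n$ replacements yields $H^2\le Cn^2(b/n^2)^{j+1}=C/T_{j+1}$. ∎

Let $D(n,k)$ be the maximum of $\sum_X|x|-\sum_{X'}|x|$ over $k$-matched lists $X,X'$ of $n$ points in $[-1,1]$.

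**Lemma 3.** *There are absolute constants such that, for all $n,k\ge1$:*

*(a) Every such pair and every absolutely continuous $f$ satisfy $\big|\sum_Xf-\sum_{X'}f\big|\le CV(f')(n-k)_+/k$.*

*(b) $D(n,k)\ge c(n-k)_+/k$.*

*Proof.* The *counting difference* of a pair is $F(t)=\#\{x\in X:x>t\}-\#\{x\in X':x>t\}$. It is integer-valued, has variation at most $2n$ on $\mathbb R$, and satisfies $\sum_Xf-\sum_{X'}f=\int Ff'$.

(a) The function $F$ is orthogonal to polynomials of degree below $k$. If $F\ne0$, it therefore changes sign at least $k$ times. Each of the resulting intervals of constant sign contributes at least twice its maximum of $|F|$ to the variation. Hence $2k+2\|F\|_\infty\le2n$. In all cases $\|F\|_\infty\le(n-k)_+$. Now subtract from $f'$ the polynomial given by (F3).

(b) Concatenating pairs shows that $D(\cdot,k)$ is superadditive and non-decreasing. The map $x\mapsto(x-a)/2$ preserves matching, so

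$$\Big|\sum_X|x-a|-\sum_{X'}|x-a|\Big|\le2D(n,k)\qquad(|a|\le1).\tag{4}$$

Let $\chi_l$ be the Chebyshev polynomial of degree $l$, and put $N=k+1$.

*Step 1: one spare point.* The roots of $\chi_N-1$ and $\chi_N+1$, with multiplicity, are $k$-matched by Newton's identities. Their counting difference alternates between $1$ and $-1$ on $N$ intervals covering $[-1,1]$. One of these, $[a,a']$, has length at least $2/N$. Testing with $(|t-a|-|t-a'|)/2$ and using (4) gives $D(k+1,k)\ge1/N$.

It now suffices to prove, for some absolute integer $h_0$, that

$$D(k+1+7h,k)\ge ch/k\qquad\text{for all integers }h_0\le h\le k.\tag{5}$$

Indeed, Step 1 covers $1\le n-k<8h_0$. Inequality (5) with $h=\lfloor(n-k)/8\rfloor$ covers the remaining $n\le2k$. Superadditivity covers $n>2k$.

*Step 2: a nearly matched pair close to $0$.* Put $m=\lceil h^{1/4}\rceil\le h$ and $\delta=m/(20k)$. Take $\nu$ from (F1) for $|z|$ and degree $m$, and set $F_0(t)=h\,\nu((t/\delta,\infty))$. This function is supported in $[-\delta,\delta]$. It has $m+2$ jumps of total size $h$, and it is orthogonal to polynomials of degree below $m$.

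Cut $[-\delta,\delta]$ into $2h$ equal intervals, and cut again at the jumps. On each piece, replace $F_0$ by $\lfloor F_0\rfloor$ plus the indicator of a subinterval, chosen to preserve the integral. The result $F_1$ is integer-valued, with variation at most

$$(h+m+2)+2(2h+m+2)\le14h.$$

It is therefore the counting difference of two lists $X_1,X'_1$ of equal size at most $7h$.

We next bound $\varepsilon_l=\int F_1\chi'_l$ for $1\le l\le k$. For complex $|z|\le10\delta\le1/2$, the formula $\chi'_l(z)=l\sin(l\arccos z)/\sqrt{1-z^2}$ gives $|\chi'_l(z)|\le2le^{2l|z|}\le2le^m$. By Cauchy's estimates, $\chi'_l$ is within $3l(e/10)^m$ of its Taylor polynomial of degree $m-1$ on $[-\delta,\delta]$. Since $\|F_0\|_1\le2\delta h$,

$$\Big|\int F_0\chi'_l\Big|\le mh(e/10)^m\,\frac lk.$$

Each piece has length at most $\delta/h$, and on it $F_1-F_0$ has mean zero and absolute value at most $1$. Also $|\chi''_l|\le3l^2$ on $[-1/2,1/2]$. Hence

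$$\Big|\int(F_1-F_0)\chi'_l\Big|\le\frac{6\delta^2l^2}h\le\frac{m^2}h\cdot\frac lk.$$

Thus $\sum_{l\le k}|\varepsilon_l|/l\le mh(e/10)^m+m^2/h$, which is below $1/3$ once $h_0$ is large.

*Step 3: exact matching.* Define $c_l$ by

$$\exp\Big(2\sum_{l=1}^k\varepsilon_lz^l/l\Big)=1+\sum_{l\ge1}c_lz^l.$$

Then $\sum_l|c_l|\le e^{2/3}-1<1$. So $\chi_N+\sum_{l=1}^kc_l\chi_{N-l}$ has exactly one root $\xi_i$ between each two consecutive points $\cos(i\pi/N)$, $0\le i\le N$. Evaluate this polynomial at $(z+z^{-1})/2$ and multiply by $2z^N$ to obtain

$$\prod_{i=1}^N(1-2\xi_iz+z^2)\equiv1+\sum_{l=1}^kc_lz^l\pmod{z^{k+1}}.$$

Since $\log(1-2\xi z+z^2)=-2\sum_{l\ge1}\chi_l(\xi)z^l/l$, we get $\sum_i\chi_l(\xi_i)=-\varepsilon_l$ for $1\le l\le k$. In the same way, the roots $\zeta_i$ of $\chi_N$ satisfy $\sum_i\chi_l(\zeta_i)=0$. Therefore $X_1\cup\{\xi_i\}$ and $X'_1\cup\{\zeta_i\}$ are $k$-matched.

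The $\xi_i$ and $\zeta_i$ occupy the same $N$ intervals, so their counting difference $F_2$ has $|F_2|\le1$. Test with $\varphi(t)=|t|-(|t-\delta|+|t+\delta|)/2$. Its derivative is $\operatorname{sign}t$ on $[-\delta,\delta]$ and $0$ elsewhere. Because $0$ is a cut point, $\int F_1\varphi'=\int F_0\varphi'=h\delta A_m(|z|)$. By (4) and (F2),

$$3D(k+1+7h,k)\ge\int(F_1+F_2)\varphi'\ge\frac{c_0h\delta}m-2\delta=\frac{c_0h-2m}{20k}.$$

This proves (5) for large $h_0$. ∎

**Lemma 4.** *Let $X,X'$ be $k$-matched lists of $s$ points in $[-1,1]$, with $k\ge2$ and $8s\le n$. Put $\Delta=\big|\sum_X|x|-\sum_{X'}|x|\big|$. Let $G$ have all labels $1$ and the following means:*

- *$s$ copies of each of $\pm\mathbf e_1/4$ and $\pm\mathbf e_2/4$;*
- *$\pm x(\mathbf e_1+\mathbf e_2)/4$ for $x\in X$, and $\pm x(\mathbf e_1-\mathbf e_2)/4$ for $x\in X'$;*
- *$n-8s$ zeros.*

*Define $G'$ by exchanging $X$ and $X'$. The two lists of means are $k$-matched. Under MSE, the excess losses of any $\mathbf w$ on $G$ and $G'$ sum to at least $\Delta/(5n)$.*

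*Proof.* Matching holds on each diagonal separately. Put $u=(w_1,w_2)/4$, $S_X=\sum_X|x|$, $S=(S_X+S_{X'})/2$ and $Q=\sum_Xx^2=\sum_{X'}x^2$. Then $Q\le S\le s$. By (1),

$$nL_G=\text{const}-\sqrt2\big[s(|u_1|+|u_2|)+S_X|u_1+u_2|+S_{X'}|u_1-u_2|\big]+(s+2Q)\|u\|^2.$$

The average $\bar L=(L_G+L_{G'})/2$ is invariant under sign changes and under swapping $u_1,u_2$. On $u_1\ge u_2\ge0$,

$$n\bar L=\text{const}-\sqrt2\big[(s+2S)u_1+su_2\big]+(s+2Q)\|u\|^2.$$

The unconstrained minimizer of this quadratic has norm at least $1/\sqrt2$. So $\bar L$ is minimized at the point $u^*$ of norm $1/4$ in direction $(s+2S,s)$. There $u_2^*\ge1/(4\sqrt{10})$, and

$$|L_G-L_{G'}|=2\sqrt2\,\Delta u_2^*/n\ge\Delta/(5n).$$

The reflection $u_2\mapsto-u_2$ exchanges $L_G$ and $L_{G'}$. Hence both minima are at most $\min\bar L-\Delta/(10n)$. The claim follows because $L_G+L_{G'}\ge2\min\bar L$ everywhere. ∎

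### A.3 Main Results

**Proof of Theorem 1.** Put $k=b\beta$.

*Upper bounds.* Consider two configurations $(\boldsymbol\mu_i,y_i)_{i\le n}$ with the same class moments up to order $k$. They have the same class sizes $n_0,n_1$. For each $\mathbf w$, their projections $\mathbf w\cdot\boldsymbol\mu_i$ are $k$-matched within each class. The derivative of the MSE loss has variation at most $2+\sqrt2$. By Lemma 3(a), the two losses differ uniformly by at most

$$\frac C{nk}\sum_y(n_y-k)_+\le C\Big(\frac1k-\frac1n\Big)_+.\tag{6}$$

Estimate the class moments by Lemma 1 with $j=b$, and output the loss of a configuration whose moments are closest to the estimates. As $T\to\infty$, its moments converge in probability to the true ones, uniformly in $G$. Configurations form a compact set, on which moments and losses are continuous. So the largest loss difference between configurations with $\epsilon$-close moments decreases to its value at $\epsilon=0$, which is bounded by (6). This proves all the upper bounds.

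*Lower bound in (a).* Let $2\le k<n$. Use Type I graphs with labels $1$ and a pair attaining $D(n,k)$. By (1), their values of $L(\mathbf e_1)+L(-\mathbf e_1)$ differ by $\sqrt2D(n,k)/n$. For each $T$, let $d\to\infty$ and apply (2), (F5) and Lemma 3(b).

For $k=1<n$, compare $\lfloor n/2\rfloor$ pairs $\{1,-1\}$, padded with zero, against $n$ zeros. The losses at $\mathbf e_1$ differ by $(\sqrt2-1)\lfloor n/2\rfloor/n$.

*Lower bounds in (b).* If $n\ge32k$, apply Lemma 4 to a pair attaining $D(\lfloor n/8\rfloor,\max(k,2))\ge cn/k$. Type II graphs, (2) and (F5) give $\mathrm{Gap}_\infty\ge c/k$.

It remains to prove positivity for every $k<n$. Use Type II graphs with labels $1$ and means

$$\boldsymbol\mu_i(\theta)=\tfrac14\big(\cos(\theta+2\pi i/n),\ \sin(\theta+2\pi i/n)\big).$$

These lists are $(n-1)$-matched for all $\theta$. Their losses $L_\theta$ have the same minimum, by rotation.

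Suppose that one $\mathbf w$ minimizes them all. Then $(w_1,w_2)\ne0$, since a small step from $0$ along $\boldsymbol\mu_1$ lowers the loss. Also $L_\theta(\mathbf w)$ is constant in $\theta$. But it equals a $C^1$ function minus $\frac{\sqrt2}n\sum_i(\mathbf w\cdot\boldsymbol\mu_i(\theta))_+$. The derivative of this sum has jumps, all of them upward, so they cannot cancel. This is a contradiction.

By compactness, finitely many angles $\theta_1,\dots,\theta_q$ already have no common minimizer. Their excess losses sum to at least some $\Delta>0$ at every $\mathbf w$. For each $T$, their observation laws coincide in the limit $d\to\infty$. Hence $\mathrm{Gap}_T\ge\Delta/q$ for all $T$. ∎

**Proof of Theorem 2.** Put $k=j\beta$ and $A=\max_yA_k(\ell(\cdot,y))$.

*Upper bounds.* Replace each $\ell(\cdot,y)$ by its best polynomial approximation of degree $k$. This changes $L_G$ by at most $A$. The new loss is a linear combination of finitely many class moments, with coefficients bounded uniformly in $\mathbf w$. Lemma 1 gives

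$$\mathrm{Err}_T\le A+C_{j,\beta,r,\ell}\sqrt{T_j/T}=A+o(1).$$

Under MSE, (F2) gives $A\le C/k$, which also bounds the training gap.

*Lower bound for evaluation.* Assume $A>0$. Let $y$ attain the maximum, put $f=\ell(\cdot,y)$, and fix $\epsilon>0$. Move the points in (F1) to nearby rationals in $(-1,1)$. The normalized weights vary continuously and become rational. After clearing denominators, the positive and negative parts give $k$-matched rational lists $X,X'$ of some size $s$, with

$$\sum_Xf-\sum_{X'}f\ge2s(A-\epsilon).\tag{7}$$

Build Type I graphs with label $y$ from $\lfloor n/s\rfloor$ copies of each list, padded with zeros. Choose $d$, independently of $n$, so that all feature counts are integers and at least $\beta$. The tuple laws are then positive. They are polynomials of degree at most $\beta$ in the means, so the two lists of tuple laws are $j$-matched.

If $b=j$, the block laws are equal by (2). Otherwise, Lemma 2 and subadditivity of $H^2$ bound the total variation distance after $T$ iterations by $\sqrt{CT/T_{j+1}}\to0$. By (7), the losses at $\mathbf e_1$ differ by at least $2(A-\epsilon)-o(1)$. Now (F5) gives $\liminf\mathrm{Err}_T\ge A-\epsilon$, and $\epsilon$ is arbitrary.

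*Lower bound for training.* Put $k'=\max(k,2)$. The construction of (7), applied to $|z|$, gives $k'$-matched rational lists with $\sum_X|x|-\sum_{X'}|x|\ge sA_{k'}(|z|)$. Apply Lemma 4 to $\lfloor n/(8s)\rfloor$ copies of these lists. The excess losses sum to at least $A_{k'}(|z|)/40-o(1)$.

The two configurations consist of repeated $k$-matched groups of $8s$ means, padded with zeros. On Type II graphs of suitable fixed degree, the preceding total variation bound therefore applies. Facts (F5) and (F2) give $\liminf\mathrm{Gap}_T\ge c/k$. ∎

**Proof of Corollary 3.** The estimators in Lemma 1 use only views. Pooling the views of one epoch gives exactly the views of a batch of size $n$. Conversely, on clique graphs, the blocks of an epoch can be generated by randomly partitioning one batch of size $n$. Both halves of the proof of Theorem 2 therefore apply with $b=n$ and $T=E$. In this case $T_j=n^{j-2}$. ∎
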